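# A Short Proof of Feature Selection Consistency for Greedy Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2009) proved that, under an irrepresentable condition and sub-Gaussian noise, greedy least squares regression selects no false feature, and misses at most twice as many features as there are small nonzero coefficients. We give a short, self-contained proof of the complete theorem. It needs no estimate of the progress made by a greedy step and no case analysis. One application of Hölder's inequality excludes false features, and the error bound is read from the normal equations at the last iterate.

The assumptions, the stopping threshold and the probability are unchanged. The factor 2 in the number of missed features improves to 4/3.

## 1. Introduction

Consider a fixed design $X=[\mathbf x_1,\dots,\mathbf x_d]\in\mathbb R^{n\times d}$ and a response

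$$\mathbf y=X\bar\beta+\mathbf z, \tag{1}$$

where $\mathbf z$ is centered noise. We wish to recover the nonempty set $\bar F=\mathrm{supp}(\bar\beta)=\{j:\bar\beta_j\ne0\}$. This paper simplifies the proof that forward greedy selection does so.

We first fix notation. For $F\subset\{1,\dots,d\}$, a subscript $F$ restricts a vector to its entries in $F$, and a matrix to its columns in $F$. We write $\hat\beta_X(F,\mathbf y)$ for a minimizer of $\|\mathbf y-X\beta\|_2$ among vectors supported in $F$. The fit on the true features is abbreviated as $\hat\beta=\hat\beta_X(\bar F,\mathbf y)$. Put

$$A=[\mathbf a_1,\dots,\mathbf a_d]=X/\sqrt n,\qquad G=A_{\bar F}^TA_{\bar F},\qquad s=|\bar F|.$$

The design enters the results through two numbers:

$$\rho=\lambda_{\min}(G),\qquad \mu=\max_{j\notin\bar F}\|G^{-1}A_{\bar F}^T\mathbf a_j\|_1,$$

with $\mu=0$ if $s=d$. They equal the quantities $\rho_X(\bar F)$ and $\mu_X(\bar F)$ of Zhang (2009).

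## 2. Related work

Figure 1 shows the algorithm. It is the orthogonal version (OMP; Pati et al., 1993) of matching pursuit (Mallat and Zhang, 1993). Ties may be broken arbitrarily.

> **Input:** $X$ with $\|\mathbf x_j\|_2^2=n$ for all $j$, the response $\mathbf y$, and $\epsilon>0$
>
> Start from $F^{(0)}=\emptyset$ and $\beta^{(0)}=0$. For $k=1,2,\dots$:
>
> 1. Compute the correlations $\mathbf g=A^T(\mathbf y-X\beta^{(k-1)})$.
> 2. If $\|\mathbf g\|_\infty\le\epsilon$, stop and return $F^{(k-1)}$ and $\beta^{(k-1)}$.
> 3. Otherwise choose $i$ with $|g_i|=\|\mathbf g\|_\infty$, and set $F^{(k)}=F^{(k-1)}\cup\{i\}$ and $\beta^{(k)}=\hat\beta_X(F^{(k)},\mathbf y)$.

*Figure 1: The greedy algorithm*

Tropp (2004) showed that $\mu<1$ guarantees recovery when there is no noise. This condition is a sign-independent form of the irrepresentable condition for Lasso (Zhao and Yu, 2006). The theorem with stochastic noise is due to Zhang (2009). Related guarantees cover grouped features (Lozano et al., 2009), random designs (Joseph, 2013) and streaming data (Saad et al., 2020).

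The two direct analyses that we know of this noisy, fixed-design setting both rest on a *progress estimate*: a lower bound, at each iteration, on the largest correlation of a true feature.

- Zhang (2009) bounds the decrease in squared error by averaging over coordinate steps and optimizing a step size, building on Natarajan (1995). He converts this into a bound on correlations, and then separates cases according to the distance from the iterate to $\hat\beta$.
- Cai and Wang (2011) prove related recovery results for bounded and Gaussian noise. They split each residual into signal and noise using the projection onto the features selected so far, and bound the signal part through an eigenvalue lemma for Schur complements. They then check that the algorithm stops neither early nor late.

Our proof has no progress estimate, and it uses a single, nonrandom projection.

The closest precedent for its outline is the analysis of a correlation stopping rule by Tropp, Gilbert and Strauss (2006). There too, only correct features are chosen before the algorithm halts, and the halting condition controls what remains. Their theorem is deterministic and assumes small cumulative coherence. Makurin et al. (2026, Theorem 1.2) give a recent result of the same kind. The coherence assumptions of these two results do not follow from $\mu<1$ and $\rho>0$, so neither yields the theorem considered here.

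The individual tools that we keep are not new. The Hölder step is Tropp's, in the noisy form given by Zhang. The comparison with $\hat\beta$, the noise variables to be controlled, and the idea of counting missed features from an $\ell_2$ bound are Zhang's. A small terminal gradient is also the basis of the error bounds of Liu et al. (2014) for a forward-backward method. Our contribution is to show that these tools and the normal equations already give the whole theorem.

## 3. Feature Selection Guarantees for the Greedy Algorithm

We work under the hypotheses of Zhang (2009).

**Assumption 1** *In model (1):*

- *$\|\mathbf x_j\|_2^2=n$ for every $j$.*
- *$\rho>0$ and $\mu<1$.*
- *The entries of $\mathbf z$ are independent, and for some $\sigma\ge0$ they satisfy $\mathbf Ee^{tz_i}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.*

Given $\eta\in(0,0.5)$ and the threshold $\epsilon$, define

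$$\tau_m=\sigma\sqrt{2\ln(2m/\eta)},\qquad \delta=\frac{\tau_s}{\sqrt{n\rho}},\qquad u=\frac{\epsilon}{\rho\sqrt n}.$$

The first result concerns exact recovery. It is Theorem 1 of Zhang (2009).

**Theorem 1** *Suppose that Assumption 1 holds, that $\epsilon>\tau_d/(1-\mu)$, and that $\min_{j\in\bar F}|\bar\beta_j|\ge3u$. With probability larger than $1-2\eta$, the output of the algorithm satisfies $F^{(k-1)}=\bar F$ and $\|\beta^{(k-1)}-\bar\beta\|_\infty\le\delta$.*

The second result allows coefficients of any size. It is Theorem 2 of Zhang (2009), with $4/3$ in place of $2$ in claim (ii), and we prove it in Appendix B.

**Theorem 2** *Suppose that Assumption 1 holds and that $\epsilon>\tau_d/(1-\mu)$. With probability larger than $1-2\eta$, the algorithm stops with an output such that:*

- *(i) $F^{(k-1)}\subset\bar F$;*
- *(ii) $|\bar F-F^{(k-1)}|\le\frac43\,|\{j\in\bar F:|\bar\beta_j|<3u\}|$;*
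- *(iii) $\|\beta^{(k-1)}-\hat\beta\|_2\le u\sqrt{|\bar F-F^{(k-1)}|}$;*
- *(iv) $\|\hat\beta-\bar\beta\|_\infty\le\delta$.*

Theorem 1 follows at once. Its hypothesis makes the right side of (ii) zero, so (i) gives $F^{(k-1)}=\bar F$. Then $\beta^{(k-1)}=\hat\beta$, and (iv) applies.

The condition on the coefficients in Theorem 1 can be weakened to

$$\min_{j\in\bar F}|\bar\beta_j|>u+\delta,$$

and the proof shows that $u+\delta<2u$. Indeed, under this condition (iv) implies that every missed feature contributes more than $u^2$ to $\|\beta^{(k-1)}-\hat\beta\|_2^2$, so by (iii) none is missed.

The term $u$ in this condition cannot be reduced. Take $\sigma=0$, $d=s=2$, $\mathbf a_1^T\mathbf a_2=1-\rho$ with $\rho\in(0,1]$, and $\bar\beta=(u,-u)$. The initial correlations are $(\epsilon,-\epsilon)$, and the algorithm selects nothing.

The table shows what becomes of each part of the original proof.

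| Part of the proof in Zhang (2009) | Counterpart here |
|---|---|
| Error decrease of a greedy step (Lemmas 6 and 7) | Not needed; (iii) is the norm of identity (2) |
| Induction with two cases, one split into three | The single inequality (5) |
| Comparison of true and false correlations (Lemma 11) | The first step of (5) |
| Noise bounds (Lemmas 8–10) | The same Chernoff bound, with one union bound |
| Chain of norm inequalities for the missed features | The single inequality (6) |

Because no progress is measured, the proof also covers other procedures. A procedure may change its active coefficients or discard features in any way, provided that it starts from the empty set and adds features only by the rule in Figure 1. Claims (i)–(iv) then hold, on the same event, whenever it ends at a least squares fit on its active set with $\|\mathbf g\|_\infty\le\epsilon$.

## 4. Consistency

For completeness we derive the asymptotic statement (Zhang, 2009, Theorem 4), using the same choice of $\eta$ as there. The design, the dimension and the target may now depend on $n$.

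**Theorem 3** *Let Assumption 1 hold for each $n$, with $\sigma$ fixed and $\limsup_n\mu<1$. Fix $\alpha\in(0,1]$ and take $\epsilon=n^{\alpha/2}$. Suppose that*

$$d\le\exp(n^\alpha/\ln n),\qquad \min_{j\in\bar F}|\bar\beta_j|\ge3n^{(\alpha-1)/2}/\rho.$$

*Then for all large $n$, the selected set differs from $\bar F$ with probability at most $\exp(-n^\alpha/\ln n)$.*

**Proof** Take $\eta=\frac12\exp(-n^\alpha/\ln n)$. Then $\tau_d^2\le2\sigma^2(\ln4+2n^\alpha/\ln n)=o(\epsilon^2)$, so $\epsilon>\tau_d/(1-\mu)$ for large $n$. The assumed lower bound on the coefficients is $3u$, so Theorem 1 applies. ■

## 5. Conclusion

The feature selection guarantee for greedy least squares regression does not require an analysis of how fast the algorithm reduces the error. The condition $\mu<1$ prevents a false feature from both having the largest correlation and exceeding the threshold. The condition $\rho>0$ turns small final correlations into a small estimation error. Together with a standard tail bound, these two facts give Zhang's theorem in full.

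## Appendix A. Auxiliary Lemma

The only auxiliary result is the usual Chernoff bound.

**Lemma 4** *Under Assumption 1, $\Pr(|\mathbf v^T\mathbf z|>\tau_m\|\mathbf v\|_2)\le\eta/m$ for every fixed $\mathbf v\in\mathbb R^n$ and every $m\ge1$.*

**Proof** If $\sigma=0$ or $\mathbf v=0$, then $\mathbf v^T\mathbf z=0$ almost surely. Otherwise scale so that $\|\mathbf v\|_2=1$. For $t>0$, independence and Markov's inequality bound each of the two tails by $e^{\sigma^2t^2/2-t\tau_m}$. At $t=\tau_m/\sigma^2$ this equals $\eta/(2m)$. ■

## Appendix B. Proof of Theorem 2

The idea is to regress a residual on the true features. We do this at the target to control the noise, at each iterate to exclude false features, and at the output to bound the error.

Let $P=A_{\bar F}G^{-1}A_{\bar F}^T$ be the orthogonal projection onto the span of the true features. For any $\beta$ supported in $\bar F$, with correlations $\mathbf g=A^T(\mathbf y-X\beta)$, we have

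$$\sqrt n\,(\hat\beta-\beta)_{\bar F}=G^{-1}\mathbf g_{\bar F}, \tag{2}$$

$$\mathbf y-X\beta=A_{\bar F}G^{-1}\mathbf g_{\bar F}+(I-P)\mathbf z. \tag{3}$$

Identity (2) restates the least squares formula $\sqrt n\,\hat\beta_{\bar F}=G^{-1}A_{\bar F}^T\mathbf y$. Identity (3) splits the residual by $P$ and $I-P$, using $(I-P)X(\bar\beta-\beta)=0$.

**The noise.** For $j\in\bar F$, let $\mathbf v_j$ be the column of $A_{\bar F}G^{-1}$ indexed by $j$. Then $\|\mathbf v_j\|_2^2=(G^{-1})_{jj}\le1/\rho$, and (2) at $\beta=\bar\beta$ gives $\sqrt n(\hat\beta_j-\bar\beta_j)=\mathbf v_j^T\mathbf z$. For $j\notin\bar F$, let $\mathbf v_j=(I-P)\mathbf a_j$, so that $\|\mathbf v_j\|_2\le1$.

Apply Lemma 4 to each $\mathbf v_j$, with $m=s$ for $j\in\bar F$ and $m=d$ otherwise. Outside an event of probability at most $\eta+(d-s)\eta/d<2\eta$,

$$\|\hat\beta-\bar\beta\|_\infty\le\delta\qquad\text{and}\qquad|\mathbf a_j^T(I-P)\mathbf z|\le\tau_d<(1-\mu)\epsilon\quad\text{for all }j\notin\bar F. \tag{4}$$

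This gives (iv). The rest of the proof is deterministic and assumes (4).

**The selection rule.** Suppose that the current iterate is supported in $\bar F$, as it is initially. For $j\notin\bar F$, take the inner product of (3) with $\mathbf a_j$. Hölder's inequality and (4) give

$$|g_j|<\mu\|\mathbf g\|_\infty+(1-\mu)\epsilon\le\max(\|\mathbf g\|_\infty,\epsilon). \tag{5}$$

A selected index $i$ has $|g_i|=\|\mathbf g\|_\infty>\epsilon$, so it belongs to $\bar F$. It is also new, because least squares makes $\mathbf g$ vanish on the features already selected. By induction, the algorithm stops after at most $s$ selections, and (i) holds.

**The stopping rule.** Let $\beta=\beta^{(k-1)}$ be the output, and let $U=\bar F-F^{(k-1)}$. The vector $\mathbf g_{\bar F}$ vanishes outside $U$, and its entries are at most $\epsilon$ in absolute value. Taking norms in (2) gives $\|\hat\beta-\beta\|_2\le u\sqrt{|U|}$, which is (iii).

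Finally, $\delta<u$, because $\tau_s\le\tau_d<\epsilon$ and the unit diagonal of $G$ forces $\rho\le1$. Thus each $j\in U$ with $|\bar\beta_j|\ge3u$ has $|\hat\beta_j-\beta_j|=|\hat\beta_j|\ge2u$, and so

$$4u^2\,|\{j\in U:|\bar\beta_j|\ge3u\}|\le\|\hat\beta-\beta\|_2^2\le u^2|U|. \tag{6}$$

At least three quarters of the indices in $U$ therefore satisfy $|\bar\beta_j|<3u$, which gives (ii). ■
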